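# On the Expressive Power of Typical Deep Networks: A Square-Root Law and Optimal Depth Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare randomly drawn deep networks with the most expressive networks of the same shape. We treat hard tanh networks with $m$ inputs, width $k$ and $n$ hidden layers, at finite width and at depths that may far exceed the width. There are three findings.

1. *Random biases cost a square root.* Hand-built networks have about $(k/m)^{mn}$ activation patterns. If the biases are random on the scale of the column norms of the weight matrices, no choice of weights gives more than $(Ck/m)^{m(n+1)/2}$ on average.
2. *Gaussian weights reach this ceiling.* At initialization scale $\sigma$, each layer multiplies the count by $\Theta(\sigma)^{m/2}$ with high probability, until the ceiling is approached.
3. *A random network can be as hard to flatten as any network.* For $m\ge k$ and large $\sigma$, approximating a Gaussian network with $L$ hidden layers, where $3\le L<n/2$, takes $2^{\Theta(kn/L)}$ neurons under the hardest input distribution. No choice of weights improves the order of this exponent.

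## 1 Introduction

Most evidence for the expressive power of depth comes from networks designed for the purpose. Montúfar et al. (2014) fold the input space repeatedly to obtain about $(k/m)^{mn}$ linear regions. Telgarsky (2016) and Arora et al. (2018) use folding to build networks that need about $k^{n/L}$ neurons at depth $L$. Safran (2026) constructs networks of width $O(m^4)$ that cannot lose one layer without growing to width about $2^m$.

Raghu et al. (2017) asked whether such constructions say anything about typical networks, and whether they are close to the best possible. They proved the upper bound $O(k^{mn})$ on the number of activation patterns. For random hard tanh networks they studied one-dimensional trajectories, and argued under a saturation assumption that large weights multiply the expected number of transitions by about $\sqrt k$ per layer. Poole et al. (2016) analyzed trajectory growth at infinite width.

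Later work has mostly found typical networks to be simple. Hanin and Rolnick (2019) showed that ReLU networks with controlled gradients have an expected density of regions that is polynomial in the number of neurons. Lower bounds for a single random network are harder to obtain, since an expectation can be carried by rare events and one bad layer can erase the work of all earlier ones. Özkan and Hirsch (2026) study this difficulty for random tent-like maps. Grillo and Montúfar (2026) find open sets of networks with no shallower *generic* representation, but this gives no size bound against arbitrary competitors.

There is also a large gap in the worst case. Counting oscillations along a trajectory gives lower bounds of the form $2^{(n/L)\log k}$, while general-purpose depth reduction costs $2^{O(kn/L)}$. Counting regions in $m$ dimensions does not close the gap, because the competitor's count is raised to the power $m$ as well.

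**Our contributions: from trajectories to faces.** We follow $m$-dimensional pieces of the input through the network. When the weights are large, these pieces are mapped onto faces of the cube $[-1,1]^k$. Each face produces many new ones, at the points where $m$ neurons transition together. This leads to the following results.

1. *A ceiling for arbitrary weights* (Theorem 1), equal to roughly the square root of the worst-case count.
2. *The count for Gaussian networks* (Theorem 2), with high-probability lower bounds that match up to a constant per layer and per input dimension.
3. *Depth separation at constant scale* (Theorem 3), for uniform inputs and constant accuracy.
4. *An optimal trade-off between depth and size* (Theorems 4 and 5). Random networks with large weights close the gap above at its upper end.

The strategy for Theorem 4 is that of Safran (2026): create many small copies of a function, placed so that a hyperplane meets few of them, and linearize the competitor one layer at a time. Safran builds the copies by hand, using width $O(m^4)$. We show that two layers of independent Gaussian weights produce them at width $O(m)$, which is what makes the exponent optimal.

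## 2 Activation Patterns of Typical Networks

Let $\phi(t)=\max(-1,\min(1,t))$. A network with $n$ hidden layers of width $k$ computes
$$z^{(0)}=x\in\mathbb R^m,\qquad h^{(i)}=W^{(i)}z^{(i-1)}+b^{(i)},\qquad z^{(i)}=\phi(h^{(i)}).$$

**Definition:** Let $x$ be an input at which no pre-activation equals $\pm1$. Its *activation pattern* records whether each pre-activation is below $-1$, between $-1$ and $1$ (*unsaturated*), or above $1$. We write $\mathcal A$ for the number of patterns over all such $x\in\mathbb R^m$.

The inputs with a given pattern form an open convex polyhedron, called a *region*, on which the network is affine.

**Definition:** In a *Gaussian network of scale $\sigma$*, all parameters are independent. Weights are $\mathcal N(0,\sigma^2/\text{fan-in})$ and biases are $\mathcal N(0,\beta^2\sigma^2)$.

The ratio $\beta>0$ is fixed throughout. The letters $c,C$ denote positive constants that depend only on $\beta$ unless we say otherwise. Their values may change from line to line.

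### 2.1 A Ceiling for Arbitrary Weights

**Theorem 1.** *Square-Root Ceiling.* Let $m\le k/2$. Fix any weights for which all columns of $W^{(2)},\dots,W^{(n)}$ have Euclidean norm at most $\sigma$. Let the biases be independent, with densities at most $\rho$. Then
$$\mathbb E\,\mathcal A\le(4n)^m\,\max(1,2\rho\sigma)^{m(n-1)}\binom km^{(n+1)/2}.$$

The weights here may be trained or hand-coded. When $\rho\sigma=O(1)$, the bound is $(Ck/m)^{m(n+1)/2}$ however large the weights are. The proof integrates over the biases, as Hanin and Rolnick (2019) do. In place of an assumption on gradients, it uses a recursion for the minors of the Jacobian.

### 2.2 Gaussian Weights

**Theorem 2.** *Typical Number of Activation Patterns.* Consider a Gaussian network with $\sigma\ge1$, $n\ge2$ and $m\le k/2$. Put $\Lambda=\min(\sigma,k/m)$. Then
$$\mathbb E\,\mathcal A\le C^{mn}\,(k/m)^{3m/2}\,\Lambda^{m(n-2)/2}.$$
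Conversely,
$$\mathcal A\ge(c\Lambda)^{m(n+1)/2}$$
with probability at least $1-1/k$ in each of the following cases:

- (a) $\sigma\le ck/(m+\log(nk))$.
- (b) $m$ is fixed, $k$ is large, $\sigma\ge k$ and $n\le\exp(k^{1/3})$. Here $c$ may depend on $m$.

For example, fix $m$ and $a>0$, let $\sigma=k^a$, and let $k,n\to\infty$ with $\log n=k^{o(1)}$. With probability tending to one,
$$\log\mathcal A=\Big(\frac{\min(a,1)}2+o(1)\Big)\,mn\log k .$$
The worst case has coefficient $1$ in this formula. So at the best scale, two random layers create as many regions as one hand-built layer.

When $m\ge\log(nk)$, case (a) already reaches the ceiling, at $\sigma$ of order $k/m$. For $m=1$, case (b) establishes the $\sqrt k$ growth predicted by Raghu et al., with high probability and with no saturation assumption.

## 3 The Cost of Removing Depth

A large count does not by itself show that depth is needed. We now ask how well a shallower network can approximate the output
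$$F(x)=k^{-1/2}\sum_{u=1}^k z^{(n)}_u(x).$$
For a Gaussian network the summands have independent random signs, so $F$ is naturally of order one.

**Definition:** A *competitor* is a feedforward network with an affine output and piecewise linear activations. Its weights are unrestricted, it may have skip connections, and its activations may be discontinuous. Its *size* is the total number of breakpoints of its activations. For a ReLU network this is the number of hidden neurons.

### 3.1 Constant Scale

**Theorem 3.** *Separation on Uniform Inputs.* Fix $\sigma\ge C$ and $\varepsilon\in(0,1)$. There is $\gamma=\gamma(\sigma,\beta)>0$ such that, for large $k$ and $n\le e^{\gamma k}$, a Gaussian network has the following property with probability at least $1-\varepsilon$. Every competitor $G$ with $L$ hidden layers and size $S$ such that
$$(S+1)^L\le\gamma\, m^{-1/2}(c\sigma)^{n/2}$$
satisfies $\int_{[0,1]^m}(F-G)^2\ge c\varepsilon^2$.

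This is a random-network version of Telgarsky's theorem, and it uses his count of linear pieces along a line. A network has at most $(2k+1)^n$ pieces on a line, so such arguments cannot go beyond size $k^{O(n/L)}$.

### 3.2 Large Scale

**Theorem 4.** *Separation in Many Dimensions.* Let $k$ be large, $n\le\exp(k^{1/12})$, and let $d$ be an integer with $1\le d\le\min(m,ck)$. Suppose $\sigma\ge n^C(k/d)^{Cd}$. With probability at least $1-1/k$ over the Gaussian network, there is a distribution $\mu$ on inputs with the following property. For every $L\ge1$, every competitor $G$ with $L$ hidden layers and size at most
$$\frac14\Big(\frac kd\Big)^{\frac d{50}\left\lfloor\frac{n-1}{2L}\right\rfloor}$$
satisfies $\mathbb E_\mu(F-G)^2\ge d/(55k)$.

For $d=m$ and $L<n/2$, this bound has the form $\mathcal A^{\Omega(1/L)}$. Comparing region counts gives only about $\mathcal A^{1/(mL)}$.

The proof has three steps. A face is crossed by many $d$-fold transitions of the next layer, and each one carries a small copy of a new face. These copies are aligned along the $k$ hyperplanes that created them, but a second random layer destroys the alignment. After that, a hyperplane meets only an exponentially small fraction of the copies.

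**Theorem 5.** *Matching Upper Bound.* Let $3\le L\le n$. For any weights and biases, any input distribution $\mu$ and any $\varepsilon>0$, some ReLU network $G$ with at most $L$ hidden layers and at most $L\,2^{Ckn/L}$ neurons satisfies $\mathbb E_\mu(F-G)^2\le\varepsilon$.

Taking $d=\lfloor ck\rfloor$ in Theorem 4 gives our main conclusion.

**Corollary 1.** *Random Networks Are Extremal.* Let $k$ be large, $m\ge k$, $n\le\exp(k^{1/12})$ and $\sigma\ge2^{Ck}$. With probability at least $1-1/k$, there is a distribution under which, for every $3\le L<n/2$, the smallest ReLU network with at most $L$ hidden layers and squared error at most $c$ has
$$2^{\Theta(kn/L)}$$
neurons. No network of the same shape needs a larger order of exponent under any distribution.

A hard tanh network is also a ReLU network of width $2k$. To our knowledge, this trade-off was not previously known even for hand-built ReLU networks.

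## 4 Discussion

The comparison between typical and extremal networks has two answers. For activation patterns, randomness costs a factor of two in the exponent, and at large scale Gaussian weights are essentially as good as any weights once the biases are random. For resistance to depth reduction, random networks with large weights are extremal up to a constant in the exponent.

The results have limits. Theorem 2 has no matching lower bound for $k/\log(nk)\lesssim\sigma<k$ when $m$ is fixed, or for $\sigma\gg k/(m+\log(nk))$ when $m$ grows. Theorem 4 says nothing for $L\ge n/2$. Corollary 1 uses exponentially large weights and a distribution adapted to the network. Safran's theorem also has an exponential scale, and the circuit complexity barriers of Vardi and Shamir (2020) suggest that it will be hard to remove. It would be interesting to know whether training moves networks towards the ceiling of Theorem 1 or away from it.

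## References

- R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.
- G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.
- R. Özkan and C. Hirsch. Local large deviations for linear-region growth in random piecewise-linear networks. arXiv:2607.07014, 2026.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. ICML, 2017.
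- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. NeurIPS, 2020.

# Appendix

## A Proofs from Section 2

### A.1 Notation and Preliminary Results

We write $W[B,A]$ for the submatrix with rows $B$ and columns $A$. Unmarked norms are Euclidean norms or operator norms. A ball of radius $r\sqrt m$ in $\mathbb R^m$ has volume at most $(5r)^m$. A slab of width $w$ meets a unit cube in volume at most $w\sqrt m$.

**Observation 1.** Let $\sigma\ge1$. Consider a Gaussian neuron $h(z)=w\cdot z+b$ with fan-in $\kappa$, and fix $z\in[-1,1]^\kappa$.

- The standard deviation of $h(z)$ lies between $\beta\sigma$ and $\sqrt{1+\beta^2}\,\sigma$. Its density is at least $c/\sigma$ on $[-2\sigma,2\sigma]$, and at most $C/\sigma$ even given $w$.
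- Given $h(z)$, the vector $w$ is Gaussian with covariance between $(c\sigma^2/\kappa)I$ and $(\sigma^2/\kappa)I$. If $|h(z)|\le2\sigma$, its mean has norm at most $C\sigma/\sqrt\kappa$.

Both statements follow from the formulas for Gaussian conditioning.

**Lemma 1.** *Cells Are Small.* Fix $z\in[-1,1]^k$, a level $\theta\in\{0,1\}$ and a linear subspace $E$. Take $k'$ independent neurons of fan-in $k$, and let $\max(1,\dim E)\le t\le ck'$. With probability at least $1-e^{-t}$, the closed cell containing $z$ that the hyperplanes $\{h_u=\theta\}$ cut out of $z+E$ lies within distance $Ct\sqrt k/k'$ of $z$.

*Proof.* Put $\tau=C_1\sigma t/k'$, which we may assume is at most $\sigma$. Select the neurons with $\theta-\tau\le h_u(z)<\theta$. For any given $C_2$, a large enough $C_1$ ensures that at least $C_2t$ neurons are selected, except with probability $e^{-2t}$.

Given the selection, the selected weight vectors are independent and identically distributed. By Observation 1, each halfspace $\{w:w\cdot e\ge\sigma/\sqrt k\}$, for a unit vector $e\in E$, has probability at least $c$. These halfspaces have VC dimension at most $2t$. By the Vapnik–Chervonenkis inequality, for large $C_2$ every one of them contains a selected vector, except with probability $e^{-2t}$.

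In that case, a step of length $2\tau\sqrt k/\sigma$ from $z$ in any direction of $E$ strictly crosses one of the hyperplanes. The cell is convex, so the claim follows. ∎

### A.2 Proof of Theorem 1

We may assume that $W^{(1)}$ has rank $m$. Otherwise we quotient by its kernel, and use that the bound increases with $m$.

**From regions to vertices.** No region contains a line, so the closure of each region has a vertex $x$. At $x$, a set $U$ of $m$ neurons with linearly independent gradients takes values $s\in\{\pm1\}^U$.

Almost surely no other neuron equals $\pm1$ at $x$. Indeed, for a fixed pattern, the constant terms of the affine pre-activations are an invertible triangular affine function of the biases. They therefore have a joint density, and an extra equality is a null event. It follows that each vertex belongs to the closure of at most $2^m$ regions.

Fix $U$ and $s$, and clamp the outputs of the neurons in $U$ to $s$. Let $g(x)\in\mathbb R^U$ be their pre-activations in the clamped network, without their own biases. The map $g$ does not depend on $b_U$. Each vertex of type $(U,s)$ solves $g(x)+b_U=s$. Near such a vertex $g$ is affine and invertible, since clamping changes the gradient matrix only by triangular row operations.

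Let $f_u$ be the density of $b_u$. Changing variables on each affine piece of $g$ gives
$$\mathbb E\,\mathcal A\le2^m\sum_{U,s}\int\mathbb E\Big[|\det\nabla g(x)|\prod_{u\in U}f_u(s_u-g_u(x))\Big]dx.\tag{1}$$
We bound $f_u$ by $\rho$ for every neuron outside the first layer.

**A recursion for minors.** Let $U_i$ be the part of $U$ in layer $i$, with signs $s_i$. Put $t_i=|U_i|$ and $j_i=m-t_1-\dots-t_i$. For a set $A$ of $j_i$ neurons in layer $i$, define in the clamped network
$$\omega_i(A)=\det\nabla_x\big(g_{U_1},\dots,g_{U_i},z^{(i)}_A\big).$$
Then $\det\nabla g=\omega_n(\emptyset)$. By the Cauchy–Binet formula,
$$\omega_i(A)=\pm\mathbf 1\{A\text{ unsaturated},\ A\cap U_i=\emptyset\}\sum_{|A'|=j_{i-1}}\det W^{(i)}[U_i\cup A,A']\,\omega_{i-1}(A').\tag{2}$$
Given the weights and the earlier layers, the indicator has expectation at most $(2\rho)^{j_i}$.

In the first layer, integrate each nonzero term in the coordinates $(W^{(1)}x)_{U_1\cup A}$. Each density integrates to $1$, and each unsaturated coordinate contributes $2$. For fixed $t_1$ this gives
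$$\sum_{U_1,s_1}\int\|\omega_1\|_1\prod_{u\in U_1}f_u(s_u-g_u(x))\,dx\le2^m\binom km\binom m{t_1}.\tag{3}$$

Now let $i\ge2$ and $j=j_{i-1}$. Cauchy–Schwarz, Cauchy–Binet and Hadamard's inequality give
$$\sum_{|B|=j}\big|\det W^{(i)}[B,A']\big|\le\binom kj^{1/2}\prod_{v\in A'}\|W^{(i)}e_v\|\le\binom kj^{1/2}\sigma^j.\tag{4}$$
Each $B$ splits into $U_i$ and $A$ in $\binom j{t_i}$ ways. So for fixed $t_i$, given the earlier layers,
$$\rho^{t_i}\sum_{U_i,s_i}\mathbb E\|\omega_i\|_1\le\binom j{t_i}(2\rho\sigma)^j\binom kj^{1/2}\|\omega_{i-1}\|_1 .$$

Insert these bounds into (1), starting from the last layer, and use $j\le m\le k/2$. The products $\prod_i\binom{j_{i-1}}{t_i}$ are multinomial coefficients, and their sum over $(t_1,\dots,t_n)$ is $n^m$. This proves the theorem. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Here $\rho\le C/\sigma$. Inequality (4) holds in expectation, because the columns are independent with expected norm at most $\sigma$. The previous proof then gives $\mathbb E\mathcal A\le C^{mn}(k/m)^{m(n+1)/2}$. This is the claim when $\Lambda=k/m$.

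For $\Lambda=\sigma$ we take second moments in (2). Gaussian $j\times j$ minors with the same rows and different column sets are uncorrelated, and each has second moment $j!(\sigma^2/k)^j$. For $i\ge2$, given the earlier layers,
$$\mathbb E\|\omega_i\|^2\le\binom k{j_i}(2\rho)^{j_i}\,j_{i-1}!\Big(\frac{\sigma^2}k\Big)^{j_{i-1}}\|\omega_{i-1}\|^2\le(C\sigma)^{j_i}\Big(\frac{m\sigma^2}k\Big)^{t_i}\|\omega_{i-1}\|^2 .$$
Since $j_n=0$, we get, given the first layer,
$$\mathbb E|\det\nabla g|\le(C\sigma)^{m(n-2)/2}\big(\sigma\sqrt{m/k}\big)^{j_1}\|\omega_1\|_1 .$$
There are at most $(2nk)^{j_1}/j_1!$ choices of $(U,s)$ outside the first layer, and
$$\frac{(2nk\rho\sigma\sqrt{m/k})^{j_1}}{j_1!}\le\big(Cn\sqrt{k/m}\big)^m .$$
Combining this with (1) and (3) gives the claim.

**Lower bound (a).** Put $t=m+3\log(nk)$. By hypothesis, $k/\sigma$ is at least a large multiple of $t$. Fix $x\in[0,1]^m$ and reveal the layers in order.

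Consider a layer of fan-in $\kappa$. By Observation 1, it has $a\ge ck/\sigma\ge2m$ unsaturated neurons, except with probability $e^{-ck/\sigma}$. Given the pre-activations, their weight matrix has the law of $c\sigma\kappa^{-1/2}\Gamma+M$, where $\Gamma$ is standard Gaussian and independent of $M$.

Apply this matrix to an orthonormal basis of the range of the previous Jacobian. Each image has an independent Gaussian component in at least $a/2$ directions orthogonal to the earlier images. Its distance from their span is therefore at least $c\sigma\sqrt{a/\kappa}$, except with probability $e^{-ca}$. So, except with probability $e^{-t}$, the layer multiplies $m$-dimensional volume by at least $(c\sigma k/\kappa)^{m/2}$.

On these events, $z^{(n-1)}$ expands volume on the region of $x$ by at least $(k/m)^{m/2}(c\sigma)^{m(n-1)/2}$. The image of the region is convex and crosses no hyperplane $\{h^{(n)}_u=1\}$. By Lemma 1, it lies in a ball of radius $Ct/\sqrt k$, except with probability $e^{-t}$. The region then has volume at most
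$$(Ct/k)^m(c\sigma)^{-m(n-1)/2}\le(c'\sigma)^{-m(n+1)/2}.$$

The failure probability for each $x$ is at most $ne^{-t}\le k^{-3}$. By Markov's inequality, with probability at least $1-1/k$, half of the unit cube is covered by regions this small. This proves (a).

**Lower bound (b).** Constants in this part may depend on $m$. A *piece* at layer $i$ is an open convex set of inputs with a constant pattern in the first $i$ layers, whose image under $z^{(i)}$ contains an open $m$-dimensional unit ball. The unit ball of $\mathbb R^m$ is a piece at layer $0$.

Fix a piece and such a ball, and work in the affine hull of the ball. Let the next layer have fan-in $\kappa$, and put $r=2\sqrt{m\kappa}/k$. Call a point $y$ of the concentric ball of radius $1/2$ *fertile* if, for some set $B$ of $m$ neurons, the set
$$\{\,|h_u|<1\text{ for all }u\in B\,\}$$
is a nonempty parallelepiped, lies within distance $r$ of $y$, and meets no hyperplane $\{h_u=\pm1\}$ of the layer. The image of such a parallelepiped is the graph of an affine map over $(-1,1)^B$. It therefore defines a new piece, and different parallelepipeds have different patterns.

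We first show that each $y$ is fertile with probability at least $c$. For a fixed $B$, consider two requirements:

- Every $u\in B$ has $|h_u(y)|\le\sigma/k$, and the gradient matrix of $h_B$ has least singular value at least $\sigma/\sqrt\kappa$. By Observation 1, this has probability at least $(c/k)^m$.
- No $u\notin B$ has a hyperplane $\{h_u=\pm1\}$ within distance $r$ of $y$. Each neuron violates this with probability at most $Cr/\sqrt\kappa\le C/k$.

Since $\sigma\ge k$, the first requirement puts the parallelepiped within distance $(\sqrt\kappa/\sigma)\sqrt m(1+\sigma/k)\le r$ of $y$. The two together make $y$ fertile, and they cannot hold for two different sets $B$. So $y$ is fertile with probability at least $\binom km(c/k)^m(1-C/k)^k\ge c'$.

Next we show that the volume of fertile points concentrates. Resampling one neuron changes the status of $y$ only if an old or new hyperplane of that neuron passes within distance $r$ of $y$. The volume therefore changes by at most $Cr\le C/\sqrt k$. It changes only if one of those hyperplanes meets the unit ball, which has probability at most $C/\sqrt\kappa$.

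The Doob martingale that reveals the neurons one at a time thus has increments at most $C/\sqrt k$ and total conditional variance at most $Ckr^2/\sqrt\kappa\le C/\sqrt k$. By Freedman's inequality, the fertile volume is at least $c$, except with probability $e^{-c\sqrt k}$.

One parallelepiped accounts for fertile volume at most $Cr^m$, so the piece then produces at least $cr^{-m}$ new pieces. This is $ck^m$ in the first layer and $ck^{m/2}$ in each later layer. By Markov's inequality, at least half the pieces of a layer succeed, except with probability $2e^{-c\sqrt k}$. A union bound over the layers proves (b). ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3

Consider a layer of fan-in $\kappa$, and inputs $z,z'\in[-1,1]^\kappa$ at normalized distance $\delta=\|z-z'\|/\sqrt\kappa$. With probability at least $0.1$, a neuron has $w\cdot(z'-z)\ge\sigma\delta$ and $|w\cdot z|\le2\sigma$. Given such a $w$, the bias puts $h(z)$ in $[-\max(1,\sigma\delta/2),0]$ with probability at least $c\max(1/\sigma,\delta)$. In that case
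$$\phi(h(z'))-\phi(h(z))\ge\min(1,\sigma\delta).\tag{5}$$
By a Chernoff bound, except with probability $e^{-ck/\sigma}$, the next normalized distance is at least
$$\psi(\delta)=\min\big(\sqrt{c_0\sigma}\,\delta,\ \sqrt{c_0\delta}\big)$$
for a constant $c_0\in(0,1)$.

Assume $c_0\sigma\ge4$. The map $\psi$ is increasing and multiplies by $\sqrt{c_0\sigma}$ below $1/\sigma$. From $1/\sigma$ its iterates reach $c_0/2$ in a number of steps depending only on $\sigma$.

Let $e$ be the vector of length $C_\sigma\sqrt m\,(c_0\sigma)^{-n/2}$ along the first coordinate axis, with $C_\sigma$ large. Put $J=8/c_0$. For small $\gamma$, the hypothesis on $G$ forces $n$ to be large in terms of $\sigma$, and gives $(S+1)^LJ\|e\|\le1/8$. Two inputs $x,x+e$ in the cube then reach normalized distance $c_0/2$ at layer $n-1$, except with probability $ne^{-ck/\sigma}$.

For $x$ and $x+Je$ in the cube, define
$$\Delta f(x)=f(x+e)-f(x)-\big(f(x+Je)-f(x)\big)/J .$$
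Given the first $n-1$ layers, the variables $\Delta z^{(n)}_u(x)$ are independent, identically distributed, symmetric and bounded. When the distance $c_0/2$ has been reached, (5) shows that each is at least $c_0/4$ with probability at least $c$. The Berry–Esseen theorem gives $\mathbb P(|\Delta F(x)|<c\varepsilon)\le\varepsilon/8$ for large $k$. By Markov's inequality, with probability at least $1-\varepsilon$, these exceptional $x$ have volume at most $1/8$.

The points with $x+Je$ outside the cube have volume at most $1/8$. On any line, $G$ has fewer than $(S+1)^L$ breakpoints, so $\Delta G=0$ outside a further volume $1/8$. Hence $|\Delta(F-G)|\ge c\varepsilon$ on volume at least $5/8$. There, $|F-G|\ge c\varepsilon/2$ at one of $x$, $x+e$, $x+Je$. Integrating proves the theorem. ∎

### B.2 Preliminary Results for Theorem 4

Set all but $d$ input coordinates to zero, and rescale the rest so that the first-layer weights have variance $\sigma^2/k$. The hypothesis on $\sigma$ makes it larger than any required fixed power of $nk\binom kd$.

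A *face* is a subset of $[-1,1]^k$ in which the coordinates in a $d$-set $A$ range over $(-1,1)$ and all others are fixed signs. We identify it with $(-1,1)^A$. The pre-activations of the next layer are affine functions on $\mathbb R^A$. For a set $B$ of $d$ neurons, let $v_B\in\mathbb R^A$ be their common zero, which we call a *vertex*.

When $d$ is proportional to $k$, we need vertices that are close to a given point in every coordinate. We find them by an iteration modelled on partial colouring in discrepancy theory (Spencer, 1985).

**Lemma 2.** *Nearby Vertices.* Let $\eta=C(d/k)^{2/5}$. Fix a face and a point $y\in[-\frac12,\frac12]^A$. Except with probability $2\exp(-k^{1/10})$, there is a vertex $v$ with
$$\|v-y\|_\infty\le\tfrac14,\qquad\|v-y\|\le\eta\sqrt d.\tag{6}$$

*Proof.* Put $t=\max(d,k^{1/10})$, $t_j=64^{-j}t$ and $\delta_j=2^{-j}/8$. Let $J$ be the last index with $t_J\ge k^{1/10}$. For $j=0,\dots,J$, reserve disjoint batches of $\lfloor2^{-j-1}k\rfloor$ neurons.

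Before stage $j$ we have a point $y_j$ in an affine subspace $E_j$ of dimension at most $t_j$. This subspace is the common zero set of the neurons chosen so far, and their gradients are linearly independent. Initially $y_0=y$ and $E_0=\mathbb R^A$.

By Lemma 1, except with probability $e^{-t_j}$, the closed cell of $y_j$ cut out of $E_j$ by the zero sets of batch $j$ lies within distance $r_j=C32^{-j}t/\sqrt k$ of $y_j$. Intersect this cell with the box $\|\cdot-y_j\|_\infty\le\delta_j$. Let $y_{j+1}$ be the lexicographically first extreme point of the intersection.

At $y_{j+1}$ there are $\dim E_j$ tight constraints that are linearly independent on $E_j$. Each tight box constraint contributes $\delta_j^2$ to $\|y_{j+1}-y_j\|^2$. So the number of box constraints among them is at most
$$r_j^2/\delta_j^2=C\,(t/k)\,4^{-j}t_j .$$
Choose the neurons that give the other constraints. The dimension of $E_{j+1}$ is at most the displayed number, which is at most $t_{j+1}$ because $t/k$ is small.

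At the last stage, $4^{-J}=(t_J/t)^{1/3}$ and $t_J<64k^{1/10}$. The displayed number is then $Ct^{2/3}t_J^{4/3}/k\le Ck^{-1/5}<1$, so $y_{J+1}$ is a vertex. Finally, $\sum\delta_j\le1/4$, which also keeps every $y_j$ in the face, and $\sum r_j\le Ct/\sqrt k\le\eta\sqrt d$. ∎

Call a face *good* for the next layer, with weight matrix $W$, if the following hold.

- (i) At least half of $[-\frac12,\frac12]^A$ consists of points that have a vertex satisfying (6).
- (ii) $\|W\|\le3\sigma$. For every $d$-set $B$, we have $\|W[B,A]^{-1}\|\le\sigma^{-0.9}$, and $|h_u(v_B)|\ge\sigma^{1/2}$ for all $u\notin B$.

A fixed face fails to be good with probability at most
$$\epsilon=5\exp(-k^{1/10})+\sigma^{-1/20}.$$
For (i), use Lemma 2 and Markov's inequality. For (ii), the bound on $\|W\|$ fails with probability at most $e^{-k/2}$. A standard Gaussian $d\times d$ matrix has least singular value below $a$ with probability at most $d^{3/2}a$, since some row must then lie within $a\sqrt d$ of the span of the others. Also $\mathbb P(|h_u(v_B)|<\sigma^{1/2})\le C\sigma^{-1/2}$, by integrating over $b_u$. A union bound over $B$ and $u$ completes the estimate.

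Suppose the face is good and $\|v_B\|_\infty\le3/4$. The parallelepiped
$$P_B=\{\,|h_u|<2\text{ for all }u\in B\,\}$$
lies within distance $2\sqrt d\,\sigma^{-0.9}$ of $v_B$, and so inside the face. On $P_B$, every other pre-activation differs from its value at $v_B$ by at most $6\sqrt d\,\sigma^{0.1}$, and so stays saturated. The layer therefore maps the *core* of $P_B$, where $|h_u|<1$ for $u\in B$, affinely and bijectively onto a new face.

**Definition:** A *step* from a good face picks $y$ uniformly among the points in (i), takes the nearest vertex $v_B$ satisfying (6), and moves to the new face defined by $B$. A step from any other face *aborts*.

Fix a face $f$ and the next two layers. Let $\pi$ be the law of the pair $(B,B')$ chosen by two successive steps, with aborted outcomes removed. To each pair we attach two objects:

- its *point*, which is the vertex $v_{B'}$ viewed as an element of the intermediate face in $\mathbb R^k$;
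- its *copy*, which is the preimage of $P_{B'}$ in the core of $P_B$, a subset of $f$.

Put $q=(d/k)^{d/50}$.

**Lemma 3.** *The Points Avoid Subspaces.* For every linear subspace $V\subset\mathbb R^k$ with $\dim V\le2d$, the pairs whose point lies within $\eta\sqrt d$ of $V$ have $\pi$-mass at most $q$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$, and let $H=\{u:\Pi_{uu}>1/2\}$. Then $|H|\le4d$.

At most $2^{4d}(4ek/d)^{d/4}$ sets $B$ have $|B\setminus H|<d/4$. By (6), each is chosen with probability at most $2(5\eta)^d$. Together they have mass at most $C^d(d/k)^{3d/20}$.

For any other $B$, the matrix $Q=(I-\Pi)[B,B]$ satisfies $0\preceq Q\preceq I$ and has trace at least $d/8$. So it has $j\ge d/16$ eigenvalues that are at least $1/16$. Let $E$ be the span of the corresponding eigenvectors.

Suppose two starting points $y',y''$ of the second step both lead to points within $\eta\sqrt d$ of $V$. Then both lie within $2\eta\sqrt d$ of $V$, so
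$$(y'-y'')^{\top}Q\,(y'-y'')\le16\eta^2d .$$
Hence all such starting points project into one ball of radius $16\eta\sqrt d$ in $E$. On $[-\frac12,\frac12]^B$, Lebesgue measure is at most $3^d$ times standard Gaussian measure. These starting points therefore have probability at most
$$2\cdot3^d(C\eta)^j\le C^d(d/k)^{d/40}.$$
The two contributions sum to at most $q$ when $d/k$ is small. ∎

The next lemma is a standard first-moment bound of Kac–Rice type.

**Lemma 4.** *Zeros of a Random Affine Map.* Let $\Omega\subset\mathbb R^D$ be open. Let $\Phi:\mathbb R^D\to\mathbb R^D$ be a random affine map such that $\Phi(y)$ has density at most $p$ for each $y\in\Omega$. Then
$$\mathbb P\big(\Phi\text{ vanishes somewhere in }\Omega,\ \|\nabla\Phi\|\le K\big)\le pK^D\operatorname{vol}(\Omega).$$

*Proof.* Let $\nu_\delta$ be the volume of a ball of radius $\delta$. The set $\{y\in\Omega:\|\Phi(y)\|\le K\delta\}$ has expected volume at most $pK^D\nu_\delta\operatorname{vol}(\Omega)$. If $\|\nabla\Phi\|\le K$ and the $\delta$-ball around a zero lies in $\Omega$, its volume is at least $\nu_\delta$. Apply Markov's inequality and let $\delta\to0$. ∎

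**Lemma 5.** *The Copies Avoid Hyperplanes.* Fix a face $f$. With probability at least $1-2\epsilon$ over the next two layers, $f$ is good and every hyperplane meets copies of total $\pi$-mass at most $q$.

*Proof.* Condition on a first of the two layers for which $f$ is good. Suppose some hyperplane meets copies of mass greater than $q$. By Lemma 3 we can choose greedily $2d$ pairs $(B_a,B'_a)$ whose copies it meets, and whose points $z_a$ satisfy
$$\operatorname{dist}\big(z_a,\operatorname{span}(z_1,\dots,z_{a-1})\big)>\eta\sqrt d\qquad(1\le a\le2d).\tag{7}$$
We fix the sets $B_a,B'_a$ and bound the probability of this event over the second layer.

*The points lie in a small set.* Let $y_a\in(-1,1)^{B_a}$ be the free coordinates of $z_a$. Let $T_a$ be the affine inverse of $h_{B_a}$, and put $x_a=T_ay_a\in f$. The maps $T_a$ and the remaining coordinates of $z_a$ are fixed by the conditioning.

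Applying (ii) in both steps shows that copy $a$ lies within distance $w=2\sqrt d\,\sigma^{-1.8}$ of $x_a$. So every $x_a$ is within $w$ of the hyperplane.

Project the $x_a$ onto the hyperplane. Among the projections, choose the vertices of a simplex of maximal volume in their affine hull. There are at most $d$ of them, and every other projection is an affine combination of them with coefficients in $[-1,1]$. Thus, for some set $I$ of $d$ indices,
$$\operatorname{dist}\big(x_a,\operatorname{aff}(x_I)\big)<(d+2)w\qquad\text{for all }a\notin I.\tag{8}$$

Let $\Omega\subset\mathbb R^{2d^2}$ consist of all tuples $(y_a)$ in the product of the cubes that satisfy (7), and satisfy (8) for some $I$. This set is open and does not depend on the second layer.

Fix $I$ and $(y_a)_{a\in I}$. The affine hull in (8) lies in a hyperplane, and $\|\nabla T_a^{-1}\|\le3\sigma$. So each of the other $d$ vectors $y_a$ lies in a slab of width $6\sigma(d+2)w$. This slab meets its cube in volume at most $2^d\sigma^{-0.7}$. Therefore
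$$\operatorname{vol}(\Omega)\le4^d\,2^{2d^2}\sigma^{-0.7d}.$$

*They are unlikely to do so.* Write $h'$ for the pre-activations of the second layer. The actual tuple $(y_a)$ is a zero of the affine map
$$\Phi(y)=\big(h'_u(z_a)\big)_{1\le a\le2d,\ u\in B'_a}\in\mathbb R^{2d^2}.$$
The gradient of $\Phi$ is block diagonal. On our event it has norm at most $3\sigma$, by (ii).

Fix $y\in\Omega$. The coordinates of $\Phi(y)$ belonging to different neurons are independent. For one neuron, their covariance dominates $\sigma^2/k$ times the Gram matrix of a subsequence of the $z_a$. By (7), a subsequence of length $\ell$ has Gram determinant at least $(\eta^2d)^\ell$. So $\Phi(y)$ has density at most
$$\Big(\frac{\sqrt k}{\sigma\eta\sqrt d}\Big)^{2d^2}.$$

Lemma 4 now bounds the probability by $(Ck/d)^{2d^2}\sigma^{-0.7d}$. There are at most $\binom kd^{4d}$ choices of the sets $B_a,B'_a$. The total is at most
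$$(Ck/d)^{6d^2}\sigma^{-0.7d}\le\sigma^{-1/2}\le\epsilon,$$
by the hypothesis on $\sigma$. ∎

### B.3 Proof of Theorem 4

**The distribution.** Except with probability $\epsilon$, condition (ii) holds for the first layer on the input space $\mathbb R^d$. Its first $d$ neurons then define a parallelepiped on which all the other neurons of that layer are saturated. The core of this parallelepiped maps affinely onto a face.

Starting from that face, take $n-1$ steps. Group them into $\lfloor(n-1)/2\rfloor$ double steps, followed by at most one single step. Abort also if the conclusion of Lemma 5 fails at the start of a double step.

The current face is always independent of the layers not yet used. So the probability of aborting, averaged over the network, is at most $Cn\epsilon$. Since $n\epsilon=o(1/k)$, Markov's inequality shows that, with probability at least $1-1/k$, the network is one for which the process aborts with probability at most $1/4$. Fix such a network.

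Pull the chosen parallelepipeds back to the input space through the affine maps on the successive cores. This gives nested parallelepipeds
$$R_1\supset R_2\supset\dots\supset R_n .$$
Let $\mu$ be the law of a uniform point of $R_n$, conditional on not aborting.

**The competitor becomes affine.** Put $p=\lfloor(n-1)/(2L)\rfloor$. Consider a hyperplane in the input space that is determined by the history up to the start of some double step. To meet the parallelepiped reached $p$ double steps later, it must meet the copy chosen in each of those double steps. In each one it corresponds to a hyperplane in the coordinates of the current face. By Lemma 5, it meets all $p$ copies, with no abort, with probability at most $q^p$.

Let layer $\ell$ of $G$ have $S_\ell$ breakpoints. Suppose that all neurons in the first $\ell-1$ layers of $G$ are affine on the parallelepiped reached after $(\ell-1)p$ double steps. Then the pre-activations of layer $\ell$ are affine there. The nonconstant ones reach their breakpoints on at most $S_\ell$ hyperplanes.

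After $p$ more double steps, the probability that we have not aborted and one of these hyperplanes still meets the parallelepiped is at most $S_\ell q^p$. If none does, layer $\ell$ is affine on it too.

The size hypothesis says that $\sum_\ell S_\ell q^p\le1/4$. So with probability at least $1/2$, the process does not abort and $G$ is affine on $R_n$.

**The target does not.** Let $B$ be the set chosen in the last layer. On $R_n$, the pre-activations $(y_u)_{u\in B}$ are affine coordinates, uniform on $(-2,2)^B$, and
$$F=\text{const}+k^{-1/2}\sum_{u\in B}\phi(y_u).$$
For $y$ uniform on $(-2,2)$, the squared distance from $\phi(y)$ to the affine functions is
$$\mathbb E\phi(y)^2-\frac{(\mathbb E\,y\phi(y))^2}{\mathbb Ey^2}=\frac23-\frac{(11/12)^2}{4/3}=\frac7{192}.$$
The residuals of the $d$ coordinates are orthogonal to each other and to all affine functions. Hence
$$\mathbb E_\mu(F-G)^2\ge\frac12\cdot\frac{7d}{192k}\ge\frac d{55k}.\qquad∎$$

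### B.4 Proof of Theorem 5

Compute $z^{(1)}$ with $2k$ ReLUs. Divide the other layers into $\lfloor(L-1)/2\rfloor$ blocks, each of $p\le5n/L$ layers. We first simulate each block exactly by two hidden layers that may use step functions.

For this purpose, count the values $\pm1$ as unsaturated. A block has $3^{kp}$ possible patterns. A pattern $P$ occurs at the block's input $z\in[-1,1]^k$ exactly when at most $2kp$ affine inequalities hold. When it occurs, output $u$ of the block is an affine function $g_{P,u}(z)$.

The first hidden layer copies $z$ and tests all these inequalities. Let $N_P$ be the number of violated inequalities for $P$. The second hidden layer computes
$$\max\big(0,\ g_{P,u}(z)+1-MN_P\big).$$
For $M$ large, only the true pattern contributes. The sum over $P$, minus one, is then output $u$ of the block. This uses $2^{O(kp)}$ neurons.

Finally, replace each step function $\mathbf 1\{t>0\}$ by the ramp $\max(0,Kt)-\max(0,Kt-1)$. For each fixed input, the resulting ReLU network equals $F$ once $K$ is large enough. Its output is bounded uniformly in $K$ and in the input, because the modified counts $N_P$ remain nonnegative. By dominated convergence, its squared error under $\mu$ tends to zero. ∎
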